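# Risk-Sensitive Deep Structured Teams with Delayed or Missing Deep States: Exact Solutions for Finite Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For risk-sensitive linear quadratic deep structured teams, Arabneydi and Aghdam found the optimal strategy when all deep states are shared instantly, and asymptotically optimal strategies when some are not. We find the exact finite-horizon optimum when each sub-population shares its deep states instantly, with a delay, or never. We assume known initial states, a convex cost, noise matrices of full column rank, and equal influence factors within each sub-population that does not share instantly. The deep variables of those sub-populations must either be absent from the dynamics, or enter through the noise channel with a strength dominated by the risk-weighted cost. If any strategy has finite cost, then the optimum over nonlinear strategies with memory is unique and affine. It is determined by integral equations whose size does not depend on the number of agents. For one sub-population with no sharing, decoupled dynamics, noise matched to the input, a separable state coupling in the cost, and a risk parameter below an explicit bound, we give the optimal strategy and the price of information explicitly, for arbitrary influence factors. Finally, we give an infinite-horizon example in which every stabilizing finite-dimensional time-invariant linear strategy strictly within the risk limit can be improved.

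**Index Terms:** Decentralized control, team theory, risk-sensitive cost, non-classical information, finite populations.

## I. Introduction

Fleets of storage devices and chains of warehouses are run by many agents who pay a joint cost. Often the agents interact only through a few weighted averages of their states and actions. Broadcasting these averages is a cheap way to coordinate, but it takes time, and for some groups it is not done at all. A risk-averse operator must then plan for the rare events in which an average drifts far from its forecast while nobody sees it.

Arabneydi and Aghdam [1], building on [2], call such systems *deep structured teams* and call the averages *deep states*. Their main result [1, Thm. 1] gives the exact risk-sensitive optimum under deep-state sharing (DSS), from Riccati equations whose size does not grow with the population. Under partial deep-state sharing (PDSS), they give two strategies whose loss vanishes as the unobserved sub-populations grow [1, Thm. 2]. They do not identify the optimum in that case.

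The exact finite-population solutions that we know of for such models under weaker information are risk-neutral. They cover noisy measurements [3], no sharing [4], and limited exchange between homogeneous agents [5]. Optimal distributed controls for risk-neutral convex costs are characterized in [6], and the recent risk-sensitive paper [7] concerns mean-field games. For exponential costs, exact team solutions are known for static teams [8], for one-step delayed sharing [9], and, in minimum-entropy form, for two nested controllers [10].

This paper extends the exact result [1, Thm. 1] to delayed and missing deep states, under the assumptions listed in the abstract. In particular, it covers some teams in which agents can signal through the dynamics. The optimal gains are integral kernels, and an example shows that finite-dimensional controllers do not suffice in general.

Section II lists the Gaussian facts that we use, and Section III states the problem. Section IV proves the general theorem, and Section V gives the explicit solution without sharing. Section VI treats the infinite horizon. Section VII presents an example, and Section VIII concludes.

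### Notation

We write $\mathbb N_S=\{1,\dots,S\}$ and $|x|_Q^2=x^\top Qx$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,T]$ or to the Hilbert space at hand. An operator $K$ has adjoint $K^*$ and Hilbert–Schmidt norm $\|K\|_2$. The relation $K\succ0$ means $K\succeq cI$ for some $c>0$.

A Hilbert–Schmidt operator on $L^2[0,T]$ is identified with its kernel. It is *causal* if $K(t,t')=0$ for $t'>t$. For a Brownian motion $y$, put $(K\dot y)_t=\int K(t,t')\,dy_{t'}$. A process is *affine* if it is a deterministic $L^2$ function plus $K\dot y$ for a causal kernel $K$.

## II. Gaussian Preliminaries

We use three known facts about a standard Brownian motion $y$ on $[0,T]$.

**(F1)** [11, Ch. 6]. A random variable $\psi$ in the Wiener chaoses of order at most two has the form
$$\psi=\mathbb E\psi+\sum_k\big(b_kg_k+\tfrac12m_k(g_k^2-1)\big).$$
Here the $g_k$ are independent standard Gaussians, and the $m_k$ are the eigenvalues of a self-adjoint Hilbert–Schmidt operator $M$. Consequently $\mathbb Ee^\psi<\infty$ if and only if $I-M\succ0$, and then
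$$\log\mathbb Ee^\psi=\mathbb E\psi+\frac12\sum_k\Big(-\log(1-m_k)-m_k+\frac{b_k^2}{1-m_k}\Big).\tag{1}$$
The process $y$ remains Gaussian under the probability with density proportional to $e^\psi$.

**(F2)** [12]. Under a Gaussian law equivalent to Wiener measure, $dy=b\,dt+d\nu$, where $b$ is affine and $\nu$ is a Brownian motion in the filtration of $y$.

**(F3)** If $L$ is a causal kernel, then $I-L$ is invertible and $(I-L)^{-1}-I$ is a causal kernel. If $b$ is affine, then $\exp(\int b^\top dy-\frac12\|b\|^2)$ has mean one. The latter follows from (F1) and Novikov's condition on short intervals [13, Cor. 3.5.14].

## III. Problem Formulation

We use the model of [1]. There are $S$ sub-populations. Sub-population $s$ has $n(s)$ agents and $f(s)$ features, and $s(i)$ denotes the sub-population of agent $i$. The influence factors satisfy $\frac1{n(s)}\sum_{i\in s}\alpha^{i,j}\alpha^{i,j'}=\mathbb 1(j=j')$. The deep states are
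$$\bar x^j_t(s)=\frac1{n(s)}\sum_{i\in s}\alpha^{i,j}x^i_t .$$
They are stacked over $j$ into $\bar x_t(s)$, and then over $s$ into $\bar x_t$. Bars over other variables have the same meaning. Agent $i\in s$ obeys
$$dx^i=\Big(A(s)x^i+B(s)u^i+\sum_{j}\alpha^{i,j}\big(\bar A^j(s)\bar x+\bar B^j(s)\bar u\big)\Big)dt+C(s)\,dw^i,\tag{2}$$
where the $w^i$ are independent standard Brownian motions. With weights $\mu(s)>0$, the cost is
$$J=\sum_s\frac{\mu(s)}{n(s)}\sum_{i\in s}J^i+|\bar x_T|^2_{\bar Q_f}+\int_0^T\big(|\bar x|^2_{\bar Q}+|\bar u|^2_{\bar R}\big)dt,$$
$$J^i=|x^i_T-r^i_T|^2_{Q_f(s)}+\int_0^T\big(|x^i-r^i|^2_{Q(s)}+|u^i|^2_{R(s)}\big)dt .$$
All matrices and references $r^i$ are continuous in time, and the weights are symmetric. The initial state $x_0$ is deterministic. *Zero data* means $x_0=0$ and $r=0$.

We write (2) jointly as $dx=(\mathbf Ax+\mathbf Bu)dt+\mathbf C\,dw$. The quadratic part of $J$ is written $|x_T|^2_{\mathbf Q_f}+\int(|x|^2_{\mathbf Q}+|u|^2_{\mathbf R})dt$.

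### A. Information structure

Each sub-population has a delay $\tau(s)\in[0,\infty]$. At time $t$, agent $i$ knows
$$\mathcal I^i_t=\sigma\big(x^i_{t'},\ t'\le t;\ \ \bar x_{t'}(s),\ t'\le t-\tau(s),\ s\in\mathbb N_S\big).$$
Let $\mathcal O=\{s:\tau(s)=0\}$. With memory allowed, DSS is the case $\tau\equiv0$, and PDSS is the case $\tau(s)\in\{0,\infty\}$. We call the deep states and deep actions of sub-populations outside $\mathcal O$ *hidden*. Deleting them from the coupling term of (2) gives joint matrices $\mathbf A^0$ and $\mathbf B^0$.

**Assumption 1.** The hidden variables enter through the noise channel. That is,
$$\mathbf Ax+\mathbf Bu=\mathbf A^0x+\mathbf B^0u+\mathbf C\beta(x,u)$$
for a linear map $\beta$ that is continuous in time. If no hidden variable appears in (2), we take $\beta=0$.

We define the closed loop by a change of measure. Let $y$ be a standard Brownian motion under $\mathbb P^0$, and set
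$$dx=(\mathbf A^0x+\mathbf B^0u)dt+\mathbf C\,dy,\qquad \frac{d\mathbb P^u}{d\mathbb P^0}=\exp\Big(\int_0^T\beta^\top dy-\frac12\|\beta\|^2\Big).\tag{3}$$
If $\mathbb P^u$ is a probability, then $w=y-\int\beta\,dt$ is a Brownian motion under it, and (2) holds.

Put $\tau_{ii}=0$ and $\tau_{ik}=\tau(s(k))$ for $k\ne i$. Let $\mathcal G^i_t$ be generated by all $y^k_{t'}$ with $t'\le t-\tau_{ik}$. All $\sigma$-algebras are completed.

**Definition 1.** A control $u$ is *relaxed* if each $u^i$ is $\mathcal G^i$-progressive and $\|u\|<\infty$ almost surely. It is an *admissible strategy* if, in addition, $\mathbb P^u$ is a probability and $u^i_t$ is $\mathcal I^i_t$-measurable for all $i$ and almost all $t$.

For a feedback law, being relaxed means that the loop in (3) has a strong solution agent by agent. For example, every feedback of linear growth that is uniformly Lipschitz in the observed paths is admissible. Indeed, Picard iteration preserves $\mathcal G^i$-adaptedness because $\mathcal G^k_{t-\tau(s(k))}\subset\mathcal G^i_t$, and [13, Cor. 3.5.14] applies to the density.

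### B. Problem statement

Fix $\lambda>0$. For a relaxed control, define
$$\Lambda(u)=\lambda J+\int_0^T\beta^\top dy-\frac12\|\beta\|^2,\qquad \tilde J(u)=\frac1\lambda\log\mathbb E^0e^{\Lambda(u)} .$$
For an admissible strategy, $\tilde J(u)$ equals the risk-sensitive cost $\lambda^{-1}\log\mathbb E^ue^{\lambda J}$.

**Problem 1.** Minimize $\tilde J$ over all admissible strategies.

### C. Main challenges and contributions

The proof in [1] shows that the centralized optimum can be implemented under DSS. This generally fails once a deep state is late. The exponential cost then ties together the responses to noises at different times. If hidden variables enter the dynamics, agents can also signal, and linear strategies need not be optimal in such problems [14]. Our contributions are the following.

1. Under Assumptions 1–3, Theorem 1 solves Problem 1 for every $\lambda$ at which a finite cost is possible. The key observation is that the likelihood ratio and the cost share one exponent, so risk aversion can outweigh the non-convexity due to signaling.
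2. Under Assumption 4, Theorem 2 gives the no-sharing optimum explicitly.
3. For a team of integrators, Theorem 3 shows that no regular finite-dimensional strategy is optimal over an infinite horizon.

Several tools are borrowed. The gauge transformation is from [1]. The reduction (3) follows [15], [16]. The passage from stationarity to global optimality follows the static theory of [17], [8]. The Gibbs description of optimal path laws in Lemma 4 is the idea behind path-integral control [18], and it was used for risk-neutral distributed control in [19].

## IV. Main Results with Delayed and Partial Sharing

Consider $\dot x=\mathbf A^0x+\mathbf B^0u+\mathbf Cm$ with $x_0=0$. Define bounded operators $G,D$ and Hilbert–Schmidt operators $H,E$ by
$$\big(\mathbf Q^{1/2}x,\ \mathbf R^{1/2}u,\ \mathbf Q_f^{1/2}x_T\big)=Gu+Hm,\qquad \beta(x,u)=Du+Em .$$

**Assumption 2.**

(a) The matrices $Q(s),Q_f(s),\mathbf Q,\mathbf Q_f$ are positive semi-definite, and $R(s),\mathbf R$ are positive definite.

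(b) For some $c>0$, $q(v):=\lambda\|Gv\|^2-\frac12\|Dv\|^2\ge c\|v\|^2$ for all $v$.

**Assumption 3.** Each $C(s)$ has full column rank. For $s\notin\mathcal O$, $f(s)=1$ and $\alpha^{i,1}=1$.

**Remark 1.** Part (a) is Assumption 1(a) of [1]. Part (b) follows from it when $\beta=0$. This covers DSS with arbitrary coupling, and decoupled dynamics with arbitrary delays.

Part (b) also allows signaling. Take $dx^i=(u^i+\bar a\bar x)dt+dw^i$, no sharing, and cost rate $\frac1n\sum_i(u^i)^2+\bar q\bar x^2$. If $\bar a^2/\bar q\le2\lambda/n<1$, then (b) holds, and $u^i=-kx^i$ has finite cost for large $k$. For fixed $\lambda$ and $\bar a\neq0$, however, (b) fails when $n$ is large.

**Remark 2.** A sub-population with $\tau(s)=\infty$ can be split into classes of agents with equal influence factors. This changes neither the joint model nor the information. Theorem 1 therefore covers PDSS with arbitrary influence factors, with each class counted as a sub-population.

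For a causal kernel $K$, define
$$Z=GK+H,\qquad L=DK+E,\qquad \Omega=(I-L)^*(I-L)-2\lambda Z^*Z .\tag{4}$$
If $u$ is affine with kernel $K$, then $\Lambda(u)$ is as in (F1), with $M=2\lambda Z^*Z+L+L^*-L^*L=I-\Omega$. Thus $u$ has finite cost exactly when $\Omega\succ0$. In that case, put $\mathsf T=Z(I-L)^{-1}$ and
$$\Gamma=2\lambda G^*Z\Omega^{-1}+D^*\big((I-L)\Omega^{-1}-I\big),\qquad \mathcal V=-\frac1{2\lambda}\log\det(I-2\lambda\mathsf T^*\mathsf T).\tag{5}$$

### A. Optimality of affine controls

Assumptions 1 and 2 are in force in this subsection. For $\vartheta\in(0,1]$, let $\Psi_\vartheta(u)=\mathbb E^0e^{\vartheta\Lambda(u)}$.

**Lemma 1.** *Let $u$ be an affine relaxed control with $\Psi_\vartheta(u)<\infty$. The derivative of $\Psi_\vartheta$ at $u$ exists in every affine relaxed direction and is linear in the direction. If it vanishes, then $u$ is the unique minimizer of $\Psi_\vartheta$ among all relaxed controls.*

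*Proof.* For a relaxed $v$, expanding the squares gives
$$\Lambda(u+v)=\Lambda(u)+\ell(v)+q(v),\qquad \ell(v)=\langle\pi,v\rangle+\int(Dv)^\top dy,\tag{6}$$
where $\pi$ is an $L^2$-valued affine functional of the whole path $y$. Let $\mathbb Q$ have density proportional to $e^{\vartheta\Lambda(u)}$. By (F1) and (F2),
$$\ell(v)=\langle\tilde\pi,v\rangle+\int(Dv)^\top d\nu,\qquad\tilde\pi=\pi+D^*b,$$
and $(\tilde\pi,y)$ is jointly Gaussian under $\mathbb Q$.

If $v$ is affine, then $\Psi_\vartheta(u+\epsilon v)$ is finite for small $|\epsilon|$, by (F1). The integrand is convex in $\epsilon$, so we may differentiate under the expectation. The derivative is $\vartheta\Psi_\vartheta(u)\,\mathbb E^{\mathbb Q}\langle\tilde\pi,v\rangle$.

Suppose that it vanishes. Test it with $v^i_t=\varphi(t)$ and with $v^i_t=\varphi(t)y^k_{t'}\mathbb 1(t>t'+\tau_{ik})$, for bounded deterministic $\varphi$ and rational $t'$. For almost every $t$, the vector $\tilde\pi^i_t$ is then centered and uncorrelated with the generators of $\mathcal G^i_t$. By Gaussianity, it is independent of $\mathcal G^i_t$. Hence $\mathbb E^{\mathbb Q}\ell(v)=0$ for every relaxed $v$ with $\mathbb E^{\mathbb Q}\|v\|^2<\infty$.

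This integrability holds whenever $\Psi_\vartheta(u+v)<\infty$. Indeed,
$$\frac c2\|v\|^2\le\big[\ell(v)+q(v)\big]+\frac1c\|\tilde\pi\|^2+\Big[-\int(Dv)^\top d\nu-\frac c4\|v\|^2\Big].$$
Each of the three terms has a finite exponential $\mathbb Q$-moment of small positive order. For the first this is the hypothesis, and for the second it follows from Gaussianity. For the third, use the exponential supermartingale and $\|Dv\|\le\|D\|\|v\|$. Hölder's inequality then gives an exponential moment of $\|v\|^2$.

Finally, Jensen's inequality yields
$$\log\Psi_\vartheta(u+v)-\log\Psi_\vartheta(u)=\log\mathbb E^{\mathbb Q}e^{\vartheta(\ell(v)+q(v))}\ge\vartheta c\,\mathbb E^{\mathbb Q}\|v\|^2 .\qquad\blacksquare$$

**Lemma 2.** *If some relaxed control has finite cost, then $\tilde J$ has a unique minimizer among relaxed controls, and it is affine.*

*Proof.* Let $\log\Psi_1(\tilde u)\le C_1$ with $C_1\ge0$. Applying (6) at the zero control gives a constant $C_2\geq0$ such that every affine relaxed $u$ satisfies
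$$\mathbb E^0\Lambda(u)\ge\frac c2\,\mathbb E^0\|u\|^2-C_2 .\tag{7}$$

Call $\vartheta\in(0,1]$ *good* if $\Psi_\vartheta$ is finite at some affine relaxed control. Small values are good by (F1).

Let $\vartheta$ be good. The affine relaxed controls form a closed subspace of $L^2(\mathbb P^0\times dt)$. On it, $\Psi_\vartheta$ is convex, lower semicontinuous by Fatou's lemma, and coercive by (7) and Jensen's inequality. It therefore has a minimizer $u_\vartheta$ there. By Lemma 1 and Jensen's inequality,
$$\log\Psi_\vartheta(u_\vartheta)\le\log\Psi_\vartheta(\tilde u)\le C_1 .$$

Apply (1) to $\psi=\vartheta\Lambda(u_\vartheta)$. All its summands are nonnegative, so each eigenvalue satisfies $-\log(1-m_k)-m_k\le2(C_1+C_2)$. Thus $m_k\le m_*$ for some $m_*\in(0,1)$ that does not depend on $\vartheta$. The same control $u_\vartheta$ then shows that every $\vartheta'\le1$ with $\vartheta'<\vartheta/m_*$ is good. After finitely many steps, $1$ is good. Lemma 1 applied to $u_1$ completes the proof. $\blacksquare$

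We next remove the initial state and the references. Let $\mathbf r$ and $\mathbf r_f$ have blocks $\frac{\mu(s)}{n(s)}Q(s)r^i$ and $\frac{\mu(s)}{n(s)}Q_f(s)r^i_T$. Consider the boundary value problem
$$\begin{aligned}\dot x^\circ&=\mathbf Ax^\circ-(\mathbf B\mathbf R^{-1}\mathbf B^\top-2\lambda\mathbf C\mathbf C^\top)p,& x^\circ_0&=x_0,\\ -\dot p&=\mathbf Qx^\circ-\mathbf r+\mathbf A^\top p,& p_T&=\mathbf Q_fx^\circ_T-\mathbf r_f .\end{aligned}\tag{8}$$
From a solution, define
$$u^\circ=-\mathbf R^{-1}\mathbf B^\top p,\qquad v^\circ=2\lambda\mathbf C^\top p,\qquad y^\circ_t=\int_0^t\big(v^\circ+\beta(x^\circ,u^\circ)\big)dt',$$
and $J^\circ=J(x^\circ,u^\circ)-\|v^\circ\|^2/(2\lambda)$. Neither (8) nor $J^\circ$ depends on the delays.

**Lemma 3.** *Suppose that $\Omega\succ0$ for some causal kernel $K$. Then (8) has a unique solution. Moreover, $u'(y)=u(y+y^\circ)-u^\circ$ defines a bijection of the relaxed controls, and*
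$$\tilde J(u)=J^\circ+\tilde J_0(u'),$$
*where the subscript $0$ indicates zero data.*

*Proof.* Consider the deterministic function $(u,m)\mapsto\lambda J-\frac12\|m-\beta\|^2$, where $\dot x=\mathbf A^0x+\mathbf B^0u+\mathbf Cm$ starts at $x_0$. Its quadratic part equals $q(u)$ on $\{m=0\}$ and $-\frac12\langle m,\Omega m\rangle$ on $\{u=Km\}$. In the coordinates $(u-Km,m)$, its Hessian thus has one positive definite and one negative definite diagonal block. The Hessian is invertible by a Schur complement, so there is exactly one critical point.

By (F3), $v=m-\beta$ is an invertible change of variable. It turns the dynamics into $\dot x=\mathbf Ax+\mathbf Bu+\mathbf Cv$. The adjoint equations for a critical point in $(u,v)$ are (8).

Now shift $y$ by $y^\circ$, and write $x=x^\circ+x'$. By the Cameron–Martin formula, the exponent becomes
$$\lambda J^\circ+\Lambda_0(u')+\Big[\lambda\,dJ(x',u')-\int v^{\circ\top}dw'\Big],\qquad dw'=dy-\beta(x',u')dt,$$
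where $dJ$ is the differential of $J$ at $(x^\circ,u^\circ)$. We have $dx'=(\mathbf Ax'+\mathbf Bu')dt+\mathbf C\,dw'$ and $x'_0=0$. Integrating $d(p^\top x')$ and using (8) gives $dJ(x',u')=2\int p^\top\mathbf C\,dw'$. So the bracket vanishes. $\blacksquare$

### B. Gauge transformation and solution of Problem 1

For any family of vectors $\xi^i$, put
$$\Delta\xi^i=\xi^i-\sum_j\alpha^{i,j}\bar\xi^j(s),\qquad \hat\xi^j(s)=\sqrt{n(s)}\,\bar\xi^j(s).$$
In each sub-population, complete the vectors $(\alpha^{i,j}/\sqrt{n(s)})_{i\in s}$ to an orthonormal basis. In this basis, $G,H,D,E$ are block diagonal, with two kinds of blocks.

- There are $n(s)-f(s)$ copies of a *local block*. It has matrices $A(s),B(s),C(s)$, weights $\frac{\mu(s)}{n(s)}(Q(s),R(s),Q_f(s))$, and $D=E=0$.
- There is one *deep block*, which acts on the hatted variables.

Given a local kernel $K_s$, formulas (4)–(5) for the local block define $\Omega_s,\Gamma_s,\mathcal V_s$. Given a deep kernel $\bar K$, they define $\bar\Omega,\bar\Gamma,\bar{\mathcal V}$. The subscript $s's$ selects the rows of sub-population $s'$ and the columns of $s$.

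We seek causal kernels with $\Omega_s\succ0$ and $\bar\Omega\succ0$ such that, for all $s$ and almost all $(t,t')$,
$$\begin{cases}\Gamma_s=0,\quad\bar\Gamma_{s's}=0\ \ (s'\in\mathbb N_S),& t-t'>\tau(s),\\[2pt] \bar K_{ss}=K_s,\quad\bar K_{s's}=0\ \ (s'\ne s),\quad (n(s)-1)\Gamma_s+\bar\Gamma_{ss}=0,&0<t-t'<\tau(s).\end{cases}\tag{9}$$
If $n(s)=f(s)$, there is no local block. We then drop $K_s$ and the condition $\bar K_{ss}=K_s$, and read $\Gamma_s$ as zero.

**Remark 3 (Complexity).** System (9) has at most $S+1$ unknown kernels. Their sizes depend on the numbers of features and on the dimensions of single agents. The numbers $n(s)$ enter only as scalar coefficients.

**Theorem 1.** *Let Assumptions 1–3 hold. Some admissible strategy has finite cost if and only if (9) has a solution. In that case, (8) and (9) have unique solutions, and Problem 1 has a unique optimal strategy. With $\xi=y-y^\circ$, it is*
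$$u^i_t=u^{\circ,i}_t+\int_0^tK_s(t,t')\,d\Delta\xi^i_{t'}+\frac1{\sqrt{n(s)}}\sum_j\alpha^{i,j}\int_0^t\bar K^{s,j}(t,t')\,d\hat\xi_{t'},\tag{10}$$
*where $s=s(i)$ and $\bar K^{s,j}$ is the block row of feature $j$ of $s$. The optimal cost is*
$$J^\circ+\bar{\mathcal V}+\sum_s\big(n(s)-f(s)\big)\mathcal V_s .\tag{11}$$

*Proof.* **Step 1: the first-order condition.** Take zero data and $u=K\dot y$ with $\Omega\succ0$. This control is relaxed exactly when $K_{ik}(t,t')=0$ for $t-t'<\tau_{ik}$. By (1),
$$\lambda\tilde J_0(u)=\lambda\|Z\|_2^2-\tfrac12\|L\|_2^2-\tfrac12\log{\det}_2\Omega,\qquad{\det}_2\Omega=\prod_k(1-m_k)e^{m_k}.$$
We have $d\log\det_2\Omega=\operatorname{Tr}[(\Omega^{-1}-I)d\Omega]$. The differential of $\lambda\tilde J_0$ is therefore
$$2\lambda\langle dZ,Z\Omega^{-1}\rangle+\langle dL,(I-L)\Omega^{-1}-I\rangle=\langle dK,\Gamma\rangle .$$
The derivative in deterministic directions is zero, by the symmetry $y\mapsto-y$. By Lemma 1, a relaxed $K\dot y$ is optimal if and only if
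$$\Gamma_{ik}(t,t')=0\quad\text{for almost all }t-t'>\tau_{ik}.\tag{12}$$

**Step 2: the gauge form.** Suppose that $K$ is block diagonal in the gauge basis, with blocks $K_s$ and $\bar K$. Then $\Gamma$ has blocks $\Gamma_s$ and $\bar\Gamma$. Consider the columns of sub-population $s$.

For $t-t'>\tau(s)$, these columns of $K$ are unconstrained, and (12) is the first line of (9).

For $0<t-t'<\tau(s)$, Assumption 3 gives, for distinct $i,k\in s$,
$$K_{ik}=\frac{\bar K_{ss}-K_s}{n(s)},\qquad \Gamma_{ii}=\frac{(n(s)-1)\Gamma_s+\bar\Gamma_{ss}}{n(s)} .$$
Also, $K_{ik}=0$ for all $i\in s'\neq s$ exactly when $\bar K_{s's}=0$. Hence (9) says precisely that $K\dot y$ is relaxed and satisfies (12).

**Step 3: necessity.** Suppose that some admissible strategy has finite cost. By Lemmas 2 and 3, the zero-data problem has a unique relaxed minimizer, and it is affine. It is invariant under $u(y)\mapsto-u(-y)$, so it equals $K\dot y$ for some $K$.

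For $s\in\mathcal O$, consider the orthogonal maps of the agent index that fix the features. For $s\notin\mathcal O$, consider the permutations of the agents. Acting jointly on $y$ and $u$, these maps preserve $\tilde J_0$ and the constraints on $K$. By uniqueness, $K$ commutes with all of them.

The product of these groups fixes the features. On the orthogonal complements of the features, it acts by nontrivial, absolutely irreducible and pairwise inequivalent representations. By Schur's lemma, $K$ has the form of Step 2. So (9) has a solution.

**Step 4: sufficiency.** Let (9) have a solution. By Steps 1 and 2 and Lemma 3, (10) is the unique relaxed minimizer. This also proves that the solution of (9) is unique. By (F3), $\mathbb P^u$ is a probability. For zero data, $J=\|\mathsf T\dot w\|^2$ under $\mathbb P^u$, so (1) gives $\tilde J_0=\mathcal V$. Splitting the determinant into blocks gives (11).

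It remains to show that $u^i_t$ is $\mathcal I^i_t$-measurable. Let $\chi$ collect the paths $\bar y(s)$ on $[0,t-\tau(s)]$. By the second line of (9), the path $\bar u(s)$ on $[0,t-\tau(s)]$ is a causal affine function of $\chi$.

In (3), the drift of $\bar x(s)$ involves only the deep states and deep actions of $s$ and of $\mathcal O$. Subtract the observed state terms and apply a left inverse of $C(s)$. This shows that each agent knows $(I-L')\dot\chi$ for a causal kernel $L'$. By (F3), the agent knows $\chi$.

By (9) and (10), $u^i$ on $[0,t]$ is a causal affine function of $y^i$ and $\chi$. The same inversion, applied to the equation for $x^i$, recovers $y^i$. Thus (10) is admissible. $\blacksquare$

Problem (8) also splits in the gauge basis. Agent $i$ therefore needs only $x^i_0$, $r^i$, $\bar x_0$ and $\bar r$ to compute its offsets. The kernels do not depend on these data.

**Corollary 1.** *Let $\tau\equiv0$ and let Assumption 2(a) hold. If the deep Riccati equation of [1] has a solution on $[0,T]$, then (10) is the feedback of [1, Thm. 1]. No rank condition on $C(s)$ is needed.*

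*Proof.* That equation is the centralized Riccati equation written in the gauge basis. Its feedback minimizes the cost among affine controls [20], so by Lemma 1 it is the unique relaxed minimizer. The rank condition was used only for admissibility, and this feedback is a function of $(x^i_t,\bar x_t)$. $\blacksquare$

## V. Explicit Solution with No Sharing

**Assumption 4.** There is one sub-population, with $n$ agents, $f$ features, $\mu=1$ and $\tau=\infty$. In addition:

(a) $\bar A^j=0$, $\bar B^j=0$, $\bar R=0$, $Q\succeq0$, $Q_f\succeq0$ and $R\succ0$.

(b) $\bar Q_t=\Upsilon\otimes\check Q_t$ and $\bar Q_f=\Upsilon\otimes\check Q_f$, where $\Upsilon\succ0$ is a constant $f\times f$ matrix and $\check Q_t,\check Q_f\succeq0$.

(c) $C=\sigma BR^{-1/2}$ for a constant $\sigma>0$, and $\theta:=2\lambda\sigma^2/n<1$.

The influence vectors $\alpha^i\in\mathbb R^f$ are arbitrary. For time-invariant scalar agents with $B,C\neq0$, the matching in (c) holds up to the sign of the noise, and $\theta<1$ is Assumption 1(b) of [1]. Here $\beta=0$ and $y=w$, so Lemmas 1–3 apply.

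Let $N=(1-\theta)BR^{-1}B^\top$. Since $N\succeq0$, the local Riccati equation of [1],
$$-\dot P=Q+PA+A^\top P-PNP,\qquad P_T=Q_f,$$
has a solution on $[0,T]$. To a state path $x$ we associate its *output*
$$\mathsf x=\big(\check Q^{1/2}x,\ \check Q_f^{1/2}x_T\big)\in L^2\times\mathbb R^{d_x}.$$
For a vector $\xi$, let $\mathsf h_t\xi$ be the output of the path that is zero before $t$, equals $\xi$ at $t$, and then follows $\dot x=(A-NP)x$. Let $\hat{\mathsf x}_t$ be the output of the path that agrees with $x$ up to $t$ and then follows this same equation. Define
$$\mathcal A_t=\int_t^T\mathsf h_{t'}BR^{-1}B^\top\mathsf h_{t'}^*\,dt' .$$
The operator $\mathcal A_0$ is trace class. Let $a_1\ge a_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenvectors $e_k$.

Let $\zeta$ be the inverse of $z\mapsto z(1+z)/(1+(1-\theta)z)$ on $[0,\infty)$, namely
$$\zeta(v)=\tfrac12\Big((1-\theta)v-1+\sqrt{((1-\theta)v-1)^2+4v}\Big).$$
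For $a>0$, consider the $f\times f$ equation
$$(a\Upsilon)^{-1}=(n\eta)^{-1}+\frac\theta n\sum_{i=1}^n\frac{\alpha^i\alpha^{i\top}}{1+z^i},\qquad z^i=\zeta(\alpha^{i\top}\eta\,\alpha^i).\tag{13}$$
Let $\Xi$ be the $n\times n$ matrix with entries $\alpha^{i\top}\Upsilon\alpha^{i'}/n$.

**Proposition 1.** *Equation (13) has a solution $\eta\succ0$. For any such solution,*
$$\Theta:=I+\operatorname{diag}(z)-\theta a\Xi\succ0,\qquad(\Theta^{-1})_{ii}=\frac1{1+(1-\theta)z^i}.\tag{14}$$
*If $\theta a\|\Xi\|<1$, then $z^i\le a\|\Xi\|$.*

The proof is in Appendix A. Choose a solution for each $a=a_k$, and denote the resulting quantities by $z^i_k$ and $\Theta_k$. By Proposition 1, the operators
$$W^i=\sum_k\frac{z^i_k}{a_k}\,e_k\otimes e_k$$
are bounded.

We first solve a problem for one agent with zero data. Let $z_k\ge0$ with $z_k/a_k$ bounded, and put $W=\sum_k(z_k/a_k)e_k\otimes e_k$. Define
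$$J_W=J^i+\langle\mathsf x,W\mathsf x\rangle,\qquad \gamma_k=\frac{\langle\mathsf x,e_k\rangle}{\sigma\sqrt{a_k}},$$
$$\mathcal P_t=W\big(I+(1-\theta)\mathcal A_tW\big)^{-1},\qquad p_t=P_tx_t+\mathsf h_t^*\mathcal P_t\hat{\mathsf x}_t .$$

**Lemma 4.** *The feedback $u=-R^{-1}B^\top p$ minimizes $\mathbb Ee^{\lambda J_W/n}$ among affine controls. The minimum is $e^{\lambda c_W/n}$, where*
$$c_W=c_0+\frac{\sigma^2}{1-\theta}\sum_k\log\big(1+(1-\theta)z_k\big),\qquad c_0=\int_0^T\operatorname{Tr}(C^\top PC)\,dt .$$
*Let $\mathbb M_W$ be the law of $x$ under this feedback, reweighted by $e^{\lambda(J_W-c_W)/n}$. It is equivalent to the law of the uncontrolled state. Under it, the $\gamma_k$ are independent centered Gaussians with variances $1/(1+(1-\theta)z_k)$.*

*Proof.* We have
$$d\hat{\mathsf x}_t=\mathsf h_t\big(dx-(A-NP)x\,dt\big),\qquad \hat{\mathsf x}_T=\mathsf x,\qquad \dot{\mathcal P}=\mathcal P\mathsf hN\mathsf h^*\mathcal P .$$
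The increment $dx-(A-NP)x\,dt$ lies in the range of $B$. Hence $\mathsf x$ lies in the closed span of the $e_k$.

Itô's formula for $|x|^2_P+\langle\hat{\mathsf x},\mathcal P\hat{\mathsf x}\rangle$ gives, for every control,
$$J_W-\int|u|^2_Rdt=c_W+\int2p^\top(Bu\,dt+C\,dw)+\int|p|^2_Ndt .\tag{15}$$
For now, $c_W$ denotes the constant $\int\operatorname{Tr}(C^\top(P+\mathsf h^*\mathcal P\mathsf h)C)dt$. With $g=(2\lambda/n)C^\top p$, (15) reads
$$\frac\lambda n(J_W-c_W)=\frac\lambda n\int|u+R^{-1}B^\top p|^2_Rdt+\int g^\top dw-\frac12\|g\|^2 .\tag{16}$$
By (F3), this proves optimality and shows that the minimum is $e^{\lambda c_W/n}$. By Girsanov's theorem, $\mathbb M_W$ is the law of $dx=(Ax-Np)dt+C\,d\nu$, with $\nu$ a Brownian motion.

Next take $u=0$ in (15), and multiply by $-(1-\theta)/(2\sigma^2)$. The two integrals on the right become $\int b^\top dw-\frac12\|b\|^2$, where $b=-(1-\theta)\sigma^{-2}C^\top p$ and $Cb=-Np$. Hence $\mathbb M_W$ has density $\exp\big(-\frac{1-\theta}{2\sigma^2}(J_W|_{u=0}-c_W)\big)$ with respect to the uncontrolled law. Dividing by the same formula for $W=0$ gives
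$$\frac{d\mathbb M_W}{d\mathbb M_0}=\exp\Big(\frac{1-\theta}{2\sigma^2}(c_W-c_0)-\frac{1-\theta}2\sum_kz_k\gamma_k^2\Big).$$
Under $\mathbb M_0$, the output has covariance $\sigma^2\mathcal A_0$, so the $\gamma_k$ are independent standard Gaussians. The stated variances follow. The formula for $c_W$ follows because the density has mean one. $\blacksquare$

As in [1], the *price of information* of a strategy is its cost minus the optimal cost under DSS.

**Theorem 2.** *Let Assumption 4 hold. The unique optimal strategy for Problem 1 is*
$$u^i_t=u^{\circ,i}_t-R^{-1}B^\top\Big[P_t(x^i_t-x^{\circ,i}_t)+\mathsf h_t^*W^i\big(I+(1-\theta)\mathcal A_tW^i\big)^{-1}\hat{\mathsf x}^i_t\Big],\tag{17}$$
*where $\hat{\mathsf x}^i_t$ is computed from the path $x^i-x^{\circ,i}$. Its cost is finite and equals $J^\circ+c_0+\frac1{2\lambda}\sum_kF_k$, where*
$$F_k=\frac1{1-\theta}\sum_i\log\big(1+(1-\theta)z^i_k\big)-\log\det\Theta_k .$$
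*Its price of information, which is the least possible, is*
$$\frac1{2\lambda}\sum_k\Big[F_k-\frac\theta{1-\theta}\log\det\big(I+(1-\theta)a_k\Upsilon\big)\Big].\tag{18}$$

*Proof.* First take zero data, and write $\gamma_k=(\gamma_k^i)_{i\le n}$. By Assumption 4(b),
$$e^{\lambda J}=\rho\prod_ie^{\lambda J_{W^i}/n},\qquad \rho=\exp\Big(\frac\theta2\sum_k\gamma_k^\top\big(a_k\Xi-\operatorname{diag}(z_k)\big)\gamma_k\Big).$$
Let $\mathbb M=\bigotimes_i\mathbb M_{W^i}$. Under (17), Lemma 4 gives
$$\mathbb Ee^{\lambda J}=e^{\lambda\sum_ic_{W^i}/n}\,\mathbb E^{\mathbb M}\rho .$$
Under $\mathbb M$, the vector $\gamma_k$ has inverse covariance $I+(1-\theta)\operatorname{diag}(z_k)$. Reweighting by $\rho$ changes this to $\Theta_k\succ0$, and keeps different $k$ independent. Since $z^i_k=O(a_k)$ and $\sum_ka_k<\infty$,
$$2\log\mathbb E^{\mathbb M}\rho=\sum_k\Big[\sum_i\log\big(1+(1-\theta)z^i_k\big)-\log\det\Theta_k\Big]<\infty .$$
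Together with the formula for $c_{W^i}$, this gives the stated cost.

By (14), reweighting by $\rho$ does not change the law of the sequence $(\gamma^i_k)_k$ of any single agent $i$. Therefore the integral of $\rho$ over the other agents, against $\bigotimes_{i'\neq i}\mathbb M_{W^{i'}}$, is constant $\mathbb M_{W^i}$-almost surely.

Now let agent $i$ alone switch to another affine relaxed control. By Assumption 4(c) and Girsanov's theorem, the law of $x^i$ remains equivalent to $\mathbb M_{W^i}$. Thus $\mathbb Ee^{\lambda J}$ is a constant multiple of $\mathbb Ee^{\lambda J_{W^i}/n}$, which (17) minimizes by Lemma 4.

So the derivative in Lemma 1 vanishes in each agent's directions, and by linearity in all directions. Hence (17) is the unique relaxed minimizer. It is admissible because it uses only the agent's own state path. Lemma 3 extends the result to general data.

For the DSS cost, diagonalize $\Xi$ by an orthogonal change of the agent index. This yields $n$ independent one-agent problems with $z_k=\varkappa a_k$, where $\varkappa$ runs through the eigenvalues of $\Xi$. The nonzero ones are the eigenvalues of $\Upsilon$. Summing (16) over these problems and using Lemmas 1 and 3 gives the centralized optimum
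$$J^\circ+c_0+\frac{\sigma^2}{n(1-\theta)}\sum_k\log\det\big(I+(1-\theta)a_k\Upsilon\big).$$
This is the DSS optimum by Corollary 1, since $N\succeq0$ makes the deep Riccati equation solvable. Subtracting it gives (18). $\blacksquare$

For fixed $\lambda$, the price of information vanishes as $n\to\infty$ [1, Thm. 2]. Formula (18) shows that this convergence need not be uniform over the risk parameters allowed in [1]. Let
$$\phi(z)=\frac{\log(1+(1-\theta)z)}{1-\theta}-\log(1+z).$$
On $(-1,\infty)$, this function is positive except at $z=0$.

**Corollary 2.** *Let Assumption 4 hold with $f=1$, $\alpha^i=1$ and $\Upsilon=1$.*

*(a) The finite-population PDSS strategy of [1] has infinite cost if and only if $\theta a_1\ge1$.*

*(b) If $\theta$ and the agents' matrices are fixed and $n\to\infty$, then (18) tends to $\frac{\sigma^2}\theta\sum_k\phi\big((\theta a_k-1)_+\big)$.*

The proof is in Appendix B.

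## VI. Infinite-Horizon Cost Function

Strategy (17) uses the whole past of the local state. We now show, in a stationary example, that a finite-dimensional filter cannot replace this memory. Infinite-dimensional optima are known for other decentralized and multi-objective problems [21], [22].

Take $n\ge2$ scalar agents $dx^i=u^idt+dw^i$ with no sharing. Let the cost rate be
$$\frac1n\sum_i\big(q(x^i)^2+(u^i)^2\big)+\bar q\,\bar x^2,\qquad q\ge0,\quad\bar q>0,$$
where $\bar x$ is the plain average, and let $\theta=2\lambda/n\in(0,1)$.

Call a strategy *regular* if each agent uses a proper, real-rational, internally stabilizing controller, and the closed loop $\mathsf T$ from the noise to the cost output satisfies $2\lambda\|\mathsf T\|_\infty^2<1$. For instance, $u^i=-kx^i$ is regular for large $k$. For a regular strategy, it is known [23] that
$$\lim_{T\to\infty}\frac{\tilde J}T=-\frac1{4\pi\lambda}\int_{\mathbb R}\log\det\big(I-2\lambda\mathsf T(\mathrm i\omega)^*\mathsf T(\mathrm i\omega)\big)d\omega .\tag{19}$$

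**Theorem 3.** *In this example, every regular strategy has a strictly larger cost (19) than some other regular strategy.*

*Proof.* In this proof, $s$ is the Laplace variable and $X^\sim(s)=X(-s)$. Let $X_i$ be the transfer function from $w^i$ to $x^i$. Stabilizing controllers correspond to stable real-rational $X_i$ with $sX_i\to1$ at infinity, the controller being $s-1/X_i$.

The map $(X_i)\mapsto\mathsf T$ is affine and injective. Also, $-\log\det(I-V^*V)=-\log\det\begin{pmatrix}I&V\\V^*&I\end{pmatrix}$ is strictly convex on strict contractions $V$. So if the $X_i$ are not all equal, averaging them over permutations lowers the cost strictly.

Suppose then that $X_i=X$ for all $i$, and that no regular strategy is better. Put
$$U=sX-1,\qquad q_1=q,\quad q_2=q+\bar q,\qquad c_1=\tfrac{n-1}n,\quad c_2=\tfrac1n,$$
$$d_l=1-\theta(q_lXX^\sim+UU^\sim),\qquad Y=\sum_{l=1}^2c_l\frac{q_lX-sU}{d_l}.$$
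The cost is a positive multiple of $-\int\sum_lc_l\log d_l\,d\omega$. Perturbing $X$ by a stable real-rational $\delta=O(s^{-2})$ gives $\int\delta^\sim Y\,d\omega=0$.

The function $Y$ is proper and has no imaginary poles. Only its strictly proper stable part $Y_-$ contributes to this integral. Taking $\delta=Y_-/(1+\epsilon s)$ and letting $\epsilon\downarrow0$ gives $Y_-=0$. So $Y$ has no poles in the closed left half-plane.

Since $-sX^\sim=1+U^\sim$, we have $\theta X^\sim(q_lX-sU)=1+\theta U-d_l$. Therefore
$$(1+\theta U)(1+\theta U^\sim)\sum_l\frac{c_l}{d_l}=(1+\theta U^\sim)(1+\theta X^\sim Y).$$
The left side is even and tends to $1$ at infinity. The right side has no poles in the closed left half-plane. By Liouville's theorem, both sides equal $1$.

Let $h=(1-\theta UU^\sim)/(\theta XX^\sim)$, a rational function. Using $-s^2XX^\sim=(1+U)(1+U^\sim)$, we find
$$d_l=\theta XX^\sim(h-q_l),\qquad(1+\theta U)(1+\theta U^\sim)=\theta XX^\sim\big((1-\theta)h-s^2\big).$$
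With $q_3=c_1q_2+c_2q_1$, it follows that
$$-s^2=\frac{(h-q_1)(h-q_2)}{h-q_3}-(1-\theta)h .$$
As a function of $h$, the right side has a pole at $q_3$, because $q_1<q_3<q_2$. It has another at $\infty$, because $\theta>0$. The rational function $h$ is not constant, so it takes both values on the Riemann sphere. Then $-s^2$ has two distinct poles, which is false. $\blacksquare$

## VII. An Inventory Example

Consider $n$ warehouses whose stock deviations obey $dx^i=u^idt+\sigma\,dw^i$. They share nothing. The cost rate is $\frac1n\sum_i(u^i)^2+\bar q\bar x^2$, with $\alpha^i=1$ and no terminal cost.

Here $P=0$, and $\mathcal A_0$ has kernel $\bar q\min(t,t')$. Hence
$$a_k=\frac{\bar qT^2}{\pi^2(k-\frac12)^2},\qquad e_k(t)=\sqrt{2/T}\,\sin\frac{(k-\frac12)\pi t}T .$$
Equation (13) says that $z_k$ is the positive root of
$$nz^2+\big(n-(1+\theta(n-1))a_k\big)z-a_k=0 .$$

Take $n=20$, $\lambda=\sigma=1$, $T=10$ and $\bar q=0.5$. Then $\theta=0.1$, so Assumption 1 of [1] holds. However, $\theta a_1\approx2.03$, so the finite-population PDSS strategy of [1] has infinite cost.

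The optimal strategy (17) has finite cost. Each warehouse puts the weight $z_1/a_1\approx0.117$ on the slowest mode of its own stock. The weights on the fast modes tend to the risk-neutral value $1/n=0.05$.

## VIII. Conclusions

Under Assumptions 1–3, the exact and size-independent solution of [1] extends from instant sharing to delayed and missing deep states. Under Assumption 4, the no-sharing optimum is given by one local Riccati equation, one eigenvalue problem, and an $f\times f$ algebraic equation for each eigenvalue.

We have not treated unknown initial deep states. Nor have we treated hidden dynamic coupling that violates Assumption 2(b), which includes fixed $\lambda$ with very large hidden sub-populations. In those cases our results do not replace the asymptotic theorem of [1].

## Appendix A: Proof of Proposition 1

Let $z\ge0$. By a Schur complement, $\Theta\succ0$ exactly when
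$$(a\Upsilon)^{-1}-\frac\theta n\sum_i\frac{\alpha^i\alpha^{i\top}}{1+z^i}\succ0 .$$
Call this matrix $(n\eta)^{-1}$. Woodbury's identity gives
$$(\Theta^{-1})_{ii}=\frac1{1+z^i}+\frac{\theta\,\alpha^{i\top}\eta\,\alpha^i}{(1+z^i)^2}.$$
This equals $1/(1+(1-\theta)z^i)$ exactly when $z^i=\zeta(\alpha^{i\top}\eta\,\alpha^i)$. So solutions of (13) with $\eta\succ0$ correspond to solutions of (14) with $z\ge0$.

For existence, consider
$$F(z)=\frac1{1-\theta}\sum_i\log\big(1+(1-\theta)z^i\big)-\log\det\Theta$$
on the nonempty open set $\{\Theta\succ0\}$, on which every $z^i>-1$. It tends to $+\infty$ at finite boundary points. It also tends to $+\infty$ at infinity, because $F(z)\ge\sum_i\phi(z^i)$. So it has a critical point, and the critical point equations are (14). Since $(\Theta^{-1})_{ii}\ge1/(1+z^i)$, they force $z^i\ge0$.

Finally, if $\theta a\|\Xi\|<1$, then $(\Theta^{-1})_{ii}\le1/(1+z^i-\theta a\|\Xi\|)$. With (14), this gives $z^i\le a\|\Xi\|$. $\blacksquare$

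## Appendix B: Proof of Corollary 2

(a) Up to deterministic terms, the strategy of [1] is $u^i=-R^{-1}B^\top Px^i$. Deterministic terms do not affect finiteness of the cost. The first computation in the proof of Theorem 2, with all $z^i_k=0$, shows that the cost is finite exactly when $I-\theta a_k\Xi\succ0$ for all $k$. Here $\|\Xi\|=1$, which gives the claim.

(b) For $a=a_k$, equation (13) and the definition of $F_k$ read
$$\frac1a=\frac1{n\eta}+\frac\theta{1+z},\qquad z=\zeta(\eta)\le\eta,\qquad F_k=n\phi(z)+\log\frac{n\eta}a .$$
The right side of the first equation decreases in both $\eta$ and $n$, so $\eta$ decreases in $n$.

If its limit is positive, then $z\to\theta a-1>0$. If its limit is zero, then $z\to0$ and $\theta a\le1$. In both cases $z\to(\theta a-1)_+$. Also $0\le\log(n\eta/a)=O(\log n)$. Hence $F_k/n\to\phi((\theta a_k-1)_+)$.

For all but finitely many $k$, we have $\theta a_k\le\frac12$. For these, $n\eta/a\le1/(1-\theta a)\le2$. Since $\phi(z)\le z$ for $z\ge0$, it follows that $0\le F_k\le4a_k$. These terms and the determinant terms in (18) have sums that are bounded in $n$. Dividing by $2\lambda=n\theta/\sigma^2$ gives the claim. $\blacksquare$
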